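# Complete Identification of Deep Networks with ReLU, Normalization, and Attention through Taylor's Inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract.*** Zhang and Bölcskei showed that the axioms of many-valued logic account for the functional equivalences between ReLU networks. Their method is confined to piecewise linear maps. We prove a completeness theorem for networks that combine ReLU with products, exponentials, the logarithm $\log(1+x^2)$, square roots, and the Gaussian integral. This class contains transformers of fixed sequence length with softmax attention, regularized layer normalization, and gated, ELU, or GELU blocks. Two such networks, of any depth and with arbitrary real weights, agree on a box if and only if the formula of one can be rewritten into that of the other in finitely many steps, using the bounds of the box and explicit axioms in at most three variables. If the Gaussian integral does not occur, the same holds on all of $\mathbb R^n$. The axioms are a finite list of identities, the evaluation of real constants, and Taylor's inequalities of all orders.

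The core is an unconditional theorem on the real exponential field with constants for all reals. Its universal theory follows from the ordered field axioms, the evaluation of constants, the functional equation, and Taylor's inequalities. This also solves a form of Hilbert's seventeenth problem for exponential polynomials. The proof builds an embedding into a field of Hahn series, one scale at a time, and uses Ax's theorem to remove the error that Taylor's inequalities cannot detect.

## 1 Introduction

### 1.1 Background and problem formulation

A set of symmetries is *complete* for a class of networks on a domain $X$ if any two networks that agree on $X$ are connected by finitely many applications of these symmetries. Vlačić and Bölcskei [2] found a complete set for $\tanh$ networks. Zhang and Bölcskei [1] found one for ReLU networks on the unit cube, by translating networks into Łukasiewicz formulae and applying Chang's completeness theorem [3] and its extensions.

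Many architectures in use lie outside both settings. A transformer may contain ReLU nodes, products of activations, the exponentials of softmax, and the square roots of layer normalization. Particular symmetries of such blocks are known, for example gauge symmetries of attention [4] and nested softplus identities [5]. We ask for a calculus that generates all equivalences when these operations are mixed freely.

### 1.2 Inequalities as symmetries

Write $\rho(x)=\max\{0,x\}$. An inequality $u\le v$ between two subnetworks is the same as the identity $\rho(u-v)=0$. For instance, two implementations of ELU agree,
$$\rho(x)+e^{-\rho(-x)}-1=\max\{x,\;e^{-\rho(-x)}-1\},$$
because $1+x\le e^x$. Similarly, the unnormalized attention matrix for scalar queries $x_i$ and keys $y_j$ satisfies
$$\det\big(e^{x_iy_j}\big)_{i,j\le m}\ \prod_{i<j}(x_j-x_i)(y_j-y_i)\ \ge\ 0 .$$
The usual proof uses Rolle's theorem, which is not a rewriting rule.

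A complete calculus must therefore prove every valid inequality between exponential polynomials. Strict inequalities on a box can be proved by subdivision and approximation. The difficulty lies in inequalities that are tight, possibly along a transcendental set of positive dimension.

There is also an algebraic obstacle. The identities of $\mathbb R$ as a lattice-ordered ring have no basis in finitely many variables [6, 7, 8]. This is caused by nilpotent elements [9], and we avoid it by including the square root among the connectives.

### 1.3 Complete identification via Taylor's inequalities

Set
$$\lambda(x)=\log(1+x^2),\qquad \Psi(x)=\int_0^xe^{-s^2}\,ds,$$
and let $\sqrt x=0$ for $x<0$.

**Definition 1.** A *formula* is built from variables and real constants by the connectives $+,\ \cdot,\ \rho,\ \sqrt{\ },\ \exp,\ \lambda,\ \Psi$. A *network* $\mathcal N$ is a finite directed acyclic graph with inputs $x_1,\dots,x_n$ and one output, in which each non-input node carries a formula in the values of its parents. Substitution along the edges gives a formula $[\mathcal N]$ in $x_1,\dots,x_n$.

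Networks with several outputs are treated one output at a time. Section 2 expresses the standard blocks in this language.

Let $T_N(x)=\sum_{j=0}^Nx^j/j!$. Let $S_N$ be the polynomial determined by
$$e^{-x^2}S_N(x,y)=\sum_{j=1}^N\frac{\Psi^{(j)}(x)}{j!}\,(y-x)^j .$$
In formulae, $-u$ stands for $(-1)\cdot u$, and $u\le v$ stands for the equation $\rho(u-v)=0$.

**Definition 2.** The axiom set $\mathcal T$ consists of the following equations.

| | |
|---|---|
| Ax. 1 | the axioms of commutative rings with unit |
| Ax. 2 | for $c,d\in\mathbb R$, each of $c+d$, $c\cdot d$, $\exp(c)$, $\Psi(c)$ equals the constant that is its value |
| Ax. 3 | $\rho(x)-\rho(-x)=x$ |
| Ax. 4 | $\rho(x)\rho(-x)=0$ |
| Ax. 5 | $\rho(\rho(x)+\rho(y))=\rho(x)+\rho(y)$ |
| Ax. 6 | $\rho(\rho(x)y)=\rho(x)\rho(y)$ |
| Ax. 7 | $(\sqrt x)^2=\rho(x)$, $\quad\rho(\sqrt x)=\sqrt x$, $\quad\sqrt{\rho(x)^2}=\rho(x)$ |
| Ax. 8 | $\exp(0)=1$, $\quad\exp(x+y)=\exp(x)\exp(y)$ |
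| Ax. 9 | $\exp(\lambda(x))=1+x^2$ |
| Ax. 10 | $\Psi(-x)=-\Psi(x)$ |
| Ax. 11 | $T_N(x)\le\exp(x)$, for odd $N$ |
| Ax. 12 | $\big(\Psi(y)-\Psi(x)-\exp(-x^2)S_N(x,y)\big)^2\le(y-x)^{2N+2}$, for $N\ge0$ |

All axioms hold in $\mathbb R$ (Appendix A), and none has more than three variables.

**Definition 3.** A *domain description* is a finite set $\mathcal D$ of equations between formulae in $x_1,\dots,x_n$. Its solution set is denoted by $X(\mathcal D)\subseteq\mathbb R^n$. We call $\mathcal D$ *bounded* if, for each $i$, it contains $c_i\le x_i$ and $x_i\le d_i$ for some reals $c_i,d_i$.

A *derivation step* replaces one occurrence of a subformula $\gamma$ by $\gamma'$. Here $\gamma=\gamma'$, read in either direction, must be a member of $\mathcal D$ or result from an axiom by substituting formulae in $x_1,\dots,x_n$. We write $\tau_1\sim_{\mathcal D}\tau_2$ if finitely many steps lead from $\tau_1$ to $\tau_2$.

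Every box has a bounded description, and $X(\varnothing)=\mathbb R^n$. Our argument has three steps.

1. *Extraction.* The assertion that two networks differ somewhere on $X(\mathcal D)$ is written as a finite system $\Sigma$ of equations and inequalities.
2. *Separation.* If no derivation exists, then $\Sigma$ has a solution in an ordered ring carrying abstract versions of $\exp$ and $\Psi$.
3. *Realization.* Such a solution yields a real solution.

The third step is the main work. For the exponential it takes the following form.

**Theorem 1.** *Let $K\supseteq\mathbb R$ be an ordered field and let $V\subseteq K$ be a $\mathbb Q$-subspace containing $\mathbb R$. Let $E:V\to K$ extend the real exponential and satisfy*
$$E(a+b)=E(a)E(b),\qquad E(a)\ge T_N(a)\qquad(a,b\in V,\ N\text{ odd}).$$
*Consider a finite Boolean combination of polynomial equations and inequalities in $y_1,\dots,y_m,E(y_1),\dots,E(y_m)$ with real coefficients. If it has a solution in $V^m$, then it has a solution in $\mathbb R^m$.*

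For $V=K$, this says that the listed properties axiomatize the universal theory of the real exponential field with real constants. Our main result on networks is the following.

**Theorem 2.** *Let $\mathcal N_1,\mathcal N_2$ be networks with $n$ inputs and let $\mathcal D$ be a domain description. Assume that $\mathcal D$ is bounded, or that $\Psi$ occurs in none of $\mathcal N_1,\mathcal N_2,\mathcal D$. Then*
$$\mathcal N_1\text{ and }\mathcal N_2\text{ agree on }X(\mathcal D)\iff[\mathcal N_1]\sim_{\mathcal D}[\mathcal N_2].$$

*Proof.* Derivation steps preserve values on $X(\mathcal D)$, which gives the implication from right to left. Suppose that no derivation exists. By Proposition 1, the system $\Sigma$ of Lemma 1 has a solution in an ordered domain $A$. If $\mathcal D$ is bounded, Corollary 1 gives a real solution. If $\Psi$ does not occur, Theorem 1 gives one, with $V=A$ and $K$ the fraction field of $A$. By Lemma 1, the networks differ at a point of $X(\mathcal D)$. ∎

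No genericity or non-degeneracy is assumed. As in [1], the intermediate formulae need not belong to the architecture of the endpoints. They may also use connectives that the endpoints do not.

**Earlier work.** The identities of $+,\cdot,\exp$ alone, which cannot express inequalities, were determined in [10]. Ordered exponential fields with Taylor's inequalities as axioms go back to Dahn and Wolter [11]. Ressayre [12] and van den Dries, Macintyre, and Marker [13] axiomatized the exponential relative to a complete theory that already contains its restriction to a compact interval. Our task is to replace that theory, for universal statements, by explicit axioms. We use [13] afterwards to pass to unbounded arguments.

The axiomatizations in [14, 15] cover the full first-order theory. They assume Schanuel's conjecture and use quantified schemes such as definable completeness. Polynomial bounds on special functions underlie the theorem prover of [16]. We are not aware of an earlier proof that Taylor's inequalities suffice as in Theorem 1.

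Our transcendence input is Ax's method [17]. The new ingredient is the deformation argument in Section 4.3.

**Paper organization.** Sections 2 and 3 carry out extraction and separation. Section 4 proves realization for bounded arguments, and Section 5 proves Theorem 1. Section 6 treats positivity certificates, a finite form of the calculus, and rational constants.

## 2 Extracting formulae from networks

The following blocks are formulae.

| Block | Formula |
|---|---|
| $\max\{x,y\}$ | $x+\rho(y-x)$ |
| softplus, $\operatorname{sp}(x)$ | $\lambda(\exp(x/2))$ |
| logistic function | $\exp(x-\operatorname{sp}(x))$ |
| ELU | $\rho(x)+\exp(-\rho(-x))-1$ |
| GELU | $x\big(\tfrac12+\pi^{-1/2}\,\Psi(2^{-1/2}x)\big)$ |
| $(\varepsilon+u)^r$ for $u\ge0$, with constants $\varepsilon>0$ and $r$ | $\varepsilon^r\exp\big(r\lambda(\sqrt{u/\varepsilon})\big)$ |
| $\log(e^x+e^y)$ | $x+\operatorname{sp}(y-x)$ |
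| softmax | $\exp\big(x_i-\log\sum_je^{x_j}\big)$ |

Sums, products, and compositions give $\tanh$, SiLU, Mish, gated units, continuous splines with finitely many knots, and layer or RMS normalization with $\varepsilon>0$. Transformers built from these blocks, with fixed sequence length and attention mask, are therefore networks in the sense of Definition 1. Their inputs are the real token embeddings. Among these blocks only the exact GELU needs $\Psi$.

Fix formulae $\tau_1,\tau_2$ and a domain description $\mathcal D$. Introduce an unknown $y_s$ for each input variable and for each subformula $s$ of $\tau_1$, $\tau_2$, or a member of $\mathcal D$. The system $\Sigma$ contains, for each of these subformulae, the applicable condition among
$$y_c=c,\qquad y_{s+s'}=y_s+y_{s'},\qquad y_{s\cdot s'}=y_sy_{s'},\qquad y_{\rho(s)}=\max\{0,y_s\},$$
$$y_{\sqrt s}\ge0\ \text{ and }\ y_{\sqrt s}^2=\max\{0,y_s\},$$
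$$y_{\exp(s)}=\exp(y_s),\qquad\exp(y_{\lambda(s)})=1+y_s^2,\qquad y_{\Psi(s)}=\Psi(y_s).$$
It also contains $y_s=y_{s'}$ for each equation $s=s'$ of $\mathcal D$, and the condition $y_{\tau_1}\ne y_{\tau_2}$.

**Lemma 1.** *The system $\Sigma$ has a real solution if and only if $\tau_1$ and $\tau_2$ differ at a point of $X(\mathcal D)$.*

*Proof.* By induction on $s$, the displayed conditions say that $y_s$ is the value of $s$ at $(y_{x_1},\dots,y_{x_n})$. ∎

## 3 Separating formulae in ordered rings

An element of an ordered ring $A$ is *bounded* if its absolute value is at most some integer. The bounded elements form a ring $\mathcal O(A)$. The first part of the next proof is the classical decomposition of reduced $f$-rings [9], written out for our axioms.

**Proposition 1.** *Suppose $\tau_1\not\sim_{\mathcal D}\tau_2$. Then there are an ordered integral domain $A\supseteq\mathbb R$ and maps $E,P:A\to A$ with the following properties.*

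1. *$E$ and $P$ extend $\exp$ and $\Psi$, and satisfy Ax. 8, 10, 11, 12 in their place.*
2. *$\Sigma$, read with $E$ and $P$, has a solution in $A$.*
3. *If $\mathcal D$ is bounded, then $A=\mathcal O(A)$.*

*Proof.* Let $F$ be the set of formulae in $x_1,\dots,x_n$ modulo $\sim_{\mathcal D}$. All connectives act on $F$, and $F$ satisfies $\mathcal T$. In particular, $F$ is a commutative $\mathbb R$-algebra in which $\tau_1-\tau_2\neq0$.

*The ring $F$ is reduced.* Ax. 6 and 4 give $\rho(0)=\rho(0)^2=0$, and then Ax. 5 gives $\rho\circ\rho=\rho$. The set $\Pi=\rho(F)$ is closed under sums and products by Ax. 5 and 6. It contains all squares, since $x^2=\rho(x)^2+\rho(-x)^2$. If $u\in\Pi$ and $u^2=0$, then Ax. 7 gives
$$u=\sqrt{u^2}=\sqrt{\rho(0)^2}=0.$$
Now let $x^2=0$. Since $x\rho(x)=\rho(x)^2$, we have $\rho(x)^4=0$, and hence $\rho(x)=0$. Likewise $\rho(-x)=0$, so $x=0$.

We also note that $u+v=0$ with $u,v\in\Pi$ implies $u^2=-\rho(u)\rho(-u)=0$, and hence $u=0$.

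*The order.* Choose a minimal prime ideal $\mathfrak p$ of $F$ not containing $\tau_1-\tau_2$, and set $A=F/\mathfrak p$. Let $u,v\in\Pi$ with $u+v\in\mathfrak p$. Since $F$ is reduced and $\mathfrak p$ is minimal, there is $s\notin\mathfrak p$ with $s(u+v)=0$. Then $s^2u+s^2v=0$, so $s^2u=0$ and $u\in\mathfrak p$.

By Ax. 4, one of $\rho(x),\rho(-x)$ lies in $\mathfrak p$. Together with Ax. 3, this shows that the image of $\Pi$ is the set of nonnegative elements of a total ring order on $A$, and that $\rho$ induces $\max\{0,\cdot\}$.

*The maps.* Let $h\in\mathfrak p$. By Ax. 11 with $N=1$, the images of $\exp(h)$ and $\exp(-h)$ are at least $1$. Their product is $1$, so both equal $1$. Thus $\exp$ induces a map $E$ on $A$. By Ax. 12 with $N=0$, $\Psi$ induces a map $P$. This proves (1). The images of the subformulae solve $\Sigma$, by Ax. 7 and 9 and the choice of $\mathfrak p$. This proves (2).

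*Boundedness.* We use induction on formulae. The inputs are bounded by $\mathcal D$. The ring operations, $\rho$, and $\sqrt{\ }$ preserve boundedness. The map $E$ is positive, since $E(a)=E(a/2)^2$ is invertible. It is increasing, since $E(h)\ge1+h$, and it extends $\exp$. It therefore preserves boundedness. If $E(y)=1+u^2$, then $0\le y\le u^2$, which covers $\lambda$. Finally, $|P(u)|\le|u|$. ∎

We shall use Ax. 11 in a two-sided form.

**Lemma 2.** *Under the hypotheses of Theorem 1, every $a\in V\cap\mathcal O(K)$ satisfies $E(a)\in\mathcal O(K)$ and*
$$E(a)-T_N(a)\in a^{N+1}\mathcal O(K)\qquad(N\ge0).\tag{1}$$

*Proof.* As above, $E$ is positive and increasing, so $E(a)$ is bounded. If $a$ is not infinitesimal, it is a unit of $\mathcal O(K)$, and (1) follows. If $a$ is infinitesimal and $N$ is odd, then
$$T_N(a)\le E(a)=1/E(-a)\le1/T_N(-a).$$
The polynomial $T_N(x)T_N(-x)-1$ is divisible by $x^{N+1}$, which gives (1). For even $N$, use the estimate for $N+1$. ∎

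## 4 Realizing solutions in Hahn fields

Estimate (1) determines $E(a)$ only up to errors smaller than every power of $a$. An ordered field with several scales of infinitesimals contains such errors, so an embedding into a field of series need not carry $E$ to the usual exponential. We show that the embedding can always be corrected.

### 4.1 Hahn fields

For an ordered field $k$, let $k((t^{\mathbb R}))$ be the field of series $x=\sum_{\gamma\in\mathbb R}c_\gamma t^\gamma$ with $c_\gamma\in k$ and well-ordered support. It is ordered by the sign of the leading coefficient. Let $w(x)$ be the least exponent in $x$, with $w(0)=\infty$. The field is complete for the metric $e^{-w(x-y)}$.

Bounded elements satisfy $w(x)\ge0$. When $w(x)\geq0$, we write $\bar x=c_0$. This map is a ring homomorphism and sends bounded elements to bounded elements.

Put $H_0=\mathbb R$ and $H_{r+1}=H_r((t_{r+1}^{\mathbb R}))$. Thus $H_r$ is the Hahn field over $\mathbb R$ with exponents in the lexicographically ordered group $\mathbb R^r$. A real entire function $f$ acts on $\mathcal O(H_r)$ by
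$$f(c+h)=\sum_{j\ge0}f^{(j)}(c)\,h^j/j!\qquad(c\in\mathbb R,\ h\text{ infinitesimal}).$$
These actions are compatible with the inclusions $H_r\subset H_{r+1}$. The derivations $\partial_i=t_i\,\partial/\partial t_i$ act termwise and satisfy $\partial_if(x)=f'(x)\partial_ix$. Their common field of constants is $\mathbb R$.

Let $\mathbb R_{\rm an}$ be the ordered field of reals with all restricted analytic functions, including all real constants. We use two published results.

**Fact 1** ([13, §2]). *With restricted analytic functions interpreted by their power series, $H_r$ is an elementary extension of $\mathbb R_{\rm an}$.*

In particular, Taylor's theorem transfers. For entire $f$ and $x,y\in\mathcal O(H_r)$,
$$f(y)-\sum_{j=0}^N\frac{f^{(j)}(x)}{j!}(y-x)^j\in(y-x)^{N+1}\mathcal O(H_r).\tag{2}$$

**Fact 2** (Kaplansky's embedding theorem [19]). *Let $K$ be real closed, with a convex valuation ring whose value group is a subgroup of $\mathbb R$. Let $k$ be a maximal subfield of that ring. Then $k$ is real closed, and there is an order- and valuation-preserving embedding $K\to k((t^{\mathbb R}))$ that fixes $k$.*

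### 4.2 Independence of differential forms

For fields $C\subseteq F$ of characteristic zero, $\Omega_{F/C}$ denotes the $F$-vector space of Kähler differentials. Its dual is the space of $C$-derivations of $F$. Elements of $F$ are algebraically independent over $C$ if and only if their differentials are linearly independent. A $C$-derivation $\partial$ acts on $\Omega_{F/C}$ by the Lie derivative
$$L_\partial(x\,dy)=(\partial x)\,dy+x\,d(\partial y).$$

The next lemma is the core of Ax's theorem [17]. Its proof is recalled in Appendix B.

**Lemma 3.** *Let $\Delta$ be a set of derivations of $F$ with common field of constants $C$. Let $a_1,\dots,a_p\in F$ be $\mathbb Q$-linearly independent modulo $C$. Let $b_i\in F^\times$ satisfy $\partial b_i=b_i\,\partial a_i$ for all $\partial\in\Delta$. Then the forms $db_i/b_i-da_i$ are annihilated by every $L_\partial$, $\partial\in\Delta$, and are linearly independent in $\Omega_{F/C}$.*

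We need an extension to $\Psi$. Its use of the exterior derivative is in the spirit of [20].

**Lemma 4.** *Let $M=H_r$, and let $a_1,\dots,a_p\in\mathcal O(M)$ be $\mathbb Q$-linearly independent modulo $\mathbb R$. Put $U=\mathbb R+\sum_i\mathbb Qa_i$. Let $g_1,\dots,g_q\in\mathcal O(M)\setminus\mathbb R$ have pairwise distinct squares, all lying in $U$. Then the $p+q$ forms*
$$d\exp(a_i)-\exp(a_i)\,da_i,\qquad d\Psi(g_j)-\exp(-g_j^2)\,dg_j$$
*are linearly independent in $\Omega_{M/\mathbb R}$.*

*Proof.* For $a\in U$, put $\omega(a)=d\exp(a)/\exp(a)-da$. This form is closed, is $\mathbb Q$-linear in $a$, and vanishes for real $a$. By Lemma 3, the forms $\omega_i=\omega(a_i)$ are independent. Hence $\omega(a)=0$ only for $a\in\mathbb R$.

Put $z_j=\Psi(g_j)$, $e_j=\exp(-g_j^2)$, and
$$\mu_j=\omega(-g_j^2)=\frac{de_j}{e_j}+2g_j\,dg_j,\qquad\theta_j=dz_j-e_j\,dg_j-z_j\mu_j .$$
Each $\mu_j$ is a nonzero rational combination of the $\omega_i$. It therefore suffices to prove that the $\omega_i$ and $\theta_j$ are independent.

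For $\partial\in\{\partial_1,\dots,\partial_r\}$ we have $\partial z_j=e_j\partial g_j$ and $\partial e_j=-2g_je_j\partial g_j$. Consequently,
$$L_\partial(dz_j-e_j\,dg_j)=(\partial g_j)\,de_j-(\partial e_j)\,dg_j=(\partial z_j)\mu_j,$$
so $L_\partial\theta_j=0$. Moreover,
$$d\theta_j=-de_j\wedge dg_j-dz_j\wedge\mu_j=\mu_j\wedge\theta_j .$$

Suppose that the forms are dependent, and take a relation
$$\sum_{j\in J}c_j\theta_j=\omega,\qquad\omega=\sum_ik_i\omega_i,\tag{3}$$
with $J\ne\varnothing$ minimal and all $c_j\neq0$. We may assume $1\in J$ and $c_1=1$. By minimality, the $\omega_i$ and the $\theta_j$ with $j\in J\setminus\{1\}$ are independent. Applying each $L_\partial$ to (3) shows that all $c_j$ and $k_i$ are real. Applying $d$ and eliminating $\theta_1$ gives
$$\mu_1\wedge\omega+\sum_{j\in J\setminus\{1\}}c_j(\mu_j-\mu_1)\wedge\theta_j=0 .$$
By the same independence, $\mu_j=\mu_1$ for all $j\in J$, and $\omega=k\mu_1$ for some $k\in\mathbb R$.

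Write $g=g_1$. For $j\in J$ we now have $g_j^2=g^2+\alpha_j$ with $\alpha_j\in\mathbb R$, and $\alpha_j\ne0$ for $j\neq1$. Put $Y=(k+\sum_{j\in J}c_jz_j)/e_1$. After division by $e_1$, relation (3) becomes
$$dY-2gY\,dg=dg+\sum_{j\in J\setminus\{1\}}c_je^{-\alpha_j}\,dg_j .$$
Since $g_j\,dg_j=g\,dg$, the form $dY$ is a multiple of $dg$. The element $g$ is transcendental over $\mathbb R$, so $Y$ is algebraic over $\mathbb R(g)$.

Let $F$ be the finite extension of $\mathbb R(g)$ generated by $Y$ and the $g_j$, $j\in J$. Denoting the extension of $d/dg$ to $F$ by a prime, we obtain
$$Y'-2gY=1+\sum_{j\in J\setminus\{1\}}c_je^{-\alpha_j}g_j' .$$
The normalized trace from $F$ to $\mathbb R(g)$ commutes with this derivation. It annihilates $g_j$ for $j\ne1$, because $g^2+\alpha_j$ is not a square in $\mathbb R(g)$. Hence some rational function $y$ satisfies $y'-2gy=1$.

This is impossible. At a complex pole of $y$, the term $y'$ would have a pole of higher order than $2gy$. If $y$ is a nonzero polynomial, then $y'-2gy$ has positive degree. ∎

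### 4.3 The embedding theorem

**Definition 4.** A *Taylor structure* $(K,V,E,G,P)$ consists of

- a real closed field $K\supseteq\mathbb R$ of finite transcendence degree over $\mathbb R$;
- a $\mathbb Q$-subspace $V$ with $\mathbb R\subseteq V\subseteq\mathcal O(K)$ and $\dim_{\mathbb Q}(V/\mathbb R)<\infty$;
- a set $G=-G$ with $\mathbb R\subseteq G\subseteq\mathcal O(K)$, such that $G\setminus\mathbb R$ is finite and $g^2\in V$ for all $g\in G$;
- maps $E:V\to\mathcal O(K)$ and $P:G\to\mathcal O(K)$ that extend $\exp$ and $\Psi$.

We require $E(a+b)=E(a)E(b)$, $P(-g)=-P(g)$, estimate (1) on $V$, and
$$P(h)-P(g)-E(-g^2)S_N(g,h)\in(h-g)^{N+1}\mathcal O(K)\qquad(g,h\in G,\ N\ge0).\tag{4}$$

**Proposition 2.** *For every Taylor structure there are $r\ge0$ and an ordered field embedding $\iota:K\to H_r$, fixing $\mathbb R$, such that*
$$\iota E(a)=\exp(\iota a)\quad(a\in V),\qquad\iota P(g)=\Psi(\iota g)\quad(g\in G).$$

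*Proof.* We use induction on the transcendence degree. If it is zero, then $K=\mathbb R$ and there is nothing to prove.

*Step 1: an embedding that is correct on constant coefficients.* Suppose $K\ne\mathbb R$. Then $K$ is not Archimedean. Its convex subrings form a finite chain, because the rank of a valuation trivial on $\mathbb R$ is at most the transcendence degree. The largest proper convex subring has an Archimedean value group, which we identify with a subgroup of $\mathbb R$. Choose a maximal subfield $k\supseteq\mathbb R$ of this subring. By Fact 2, we may assume $K\subseteq k((t^{\mathbb R}))$. Since $k$ is a proper real closed subfield of $K$, it has smaller transcendence degree.

Let $\bar V$ and $\bar G$ be the images of $V$ and $G$ under $x\mapsto\bar x$, and define
$$\bar E(\bar a)=\overline{E(a)},\qquad\bar P(\bar g)=\overline{P(g)}.$$
These maps are well defined by (1) and (4) with $N=0$ and the functional equation. Taking constant coefficients in the conditions of Definition 4 shows that $(k,\bar V,\bar E,\bar G,\bar P)$ is a Taylor structure.

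By induction, this structure embeds in some $M=H_r$. Applying the embedding to all coefficients, we may assume
$$K\subseteq L:=M((t^{\mathbb R}))=H_{r+1},\qquad\overline{E(a)}=\exp(\bar a),\qquad\overline{P(g)}=\Psi(\bar g).$$

*Step 2: a family of deformations.* Choose $a_1,\dots,a_p\in V$ such that the $\bar a_i$ form a basis of $\bar V/\mathbb R$. Choose $g_1,\dots,g_q\in G$ such that the $\bar g_j$ form a system of representatives of $\bar G\setminus\mathbb R$ up to sign. List the triples $(\exp,a_i,E(a_i))$ and $(\Psi,g_j,P(g_j))$ as
$$(f_i,u_i,z_i),\qquad i=1,\dots,s.$$
Thus $\bar z_i=f_i(\bar u_i)$. If $s=0$, let $\iota$ be the inclusion $K\subseteq L$ and go to Step 4.

By Lemma 4, the forms $d\bar z_i-f_i'(\bar u_i)\,d\bar u_i$ are independent in $\Omega_{M/\mathbb R}$. Hence there are $\mathbb R$-derivations $D_1,\dots,D_s$ of $M$ with
$$D_j\bar z_i-f_i'(\bar u_i)\,D_j\bar u_i=\delta_{ij}.\tag{5}$$
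Each $D_j$ violates the chain rule for exactly one triple.

Extend $D_j$ to $L$ coefficientwise. The extension is a derivation and satisfies $w(D_jx)\ge w(x)$. For $\xi\in L^s$ with $w(\xi):=\min_jw(\xi_j)>0$, define
$$\sigma_\xi(x)=\sum_{\alpha\in\mathbb Z_{\ge0}^s}\frac{\xi^\alpha}{\alpha!}\,D_1^{\alpha_1}\cdots D_s^{\alpha_s}x\qquad(x\in L).$$
The series converges because $L$ is complete. The Leibniz formula holds for the ordered products $D_1^{\alpha_1}\cdots D_s^{\alpha_s}$, whether or not the $D_j$ commute. It shows that $\sigma_\xi$ is an $\mathbb R$-algebra homomorphism. Furthermore,
$$w(\sigma_\xi x-x)\ge w(x)+w(\xi).$$
Thus $\sigma_\xi$ preserves leading terms, and therefore the valuation, the order, and boundedness.

*Step 3: choosing the deformation.* We seek a common zero of
$$\Phi_i(\xi)=\sigma_\xi z_i-f_i(\sigma_\xi u_i),\qquad i=1,\dots,s.$$
Write $x\equiv_\beta y$ for $w(x-y)\ge\beta$. Fix a real $\epsilon>0$ such that $u_i\equiv_\epsilon\bar u_i$ and $z_i\equiv_\epsilon\bar z_i$ for all $i$, and let
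$$B=\{\xi\in L^s:w(\xi)\ge\epsilon\}.$$
For $\xi\in B$ we have $\sigma_\xi u_i\equiv_\epsilon\bar u_i$ and $\sigma_\xi z_i\equiv_\epsilon\bar z_i$. By (2), it follows that $\Phi(\xi)\in B$.

Let $\xi,\xi'\in B$ be distinct and put $\kappa=w(\xi-\xi')\ge\epsilon$. For $|\alpha|\ge2$ we have $\xi^\alpha\equiv_{\kappa+\epsilon}\xi'^{\alpha}$. For $x\in\{u_i,z_i\}$ we have $D_jx\equiv_\epsilon D_j\bar x$. Therefore
$$\sigma_\xi x-\sigma_{\xi'}x\ \equiv_{\kappa+\epsilon}\ \sum_j(\xi_j-\xi_j')\,D_j\bar x .$$
In particular, $w(\sigma_\xi u_i-\sigma_{\xi'}u_i)\geq\kappa$. Applying (2) to $f_i$ with $N=1$ and to $f_i'$ with $N=0$ gives
$$f_i(\sigma_\xi u_i)-f_i(\sigma_{\xi'}u_i)\ \equiv_{\kappa+\epsilon}\ f_i'(\bar u_i)\,(\sigma_\xi u_i-\sigma_{\xi'}u_i).$$
Together with (5), these congruences yield
$$\Phi_i(\xi)-\Phi_i(\xi')\ \equiv_{\kappa+\epsilon}\ \xi_i-\xi_i' .$$
Hence $\xi\mapsto\xi-\Phi(\xi)$ maps the complete metric space $B$ to itself and contracts distances by the factor $e^{-\epsilon}$. Its fixed point $\xi$ satisfies $\Phi(\xi)=0$. Let $\iota$ be the restriction of $\sigma_\xi$ to $K$.

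*Step 4: the remaining arguments.* The maps $a\mapsto\iota E(a)$ and $a\mapsto\exp(\iota a)$ are homomorphisms from $V$ into the torsion-free group $L_{>0}$. The set on which they agree is thus a $\mathbb Q$-subspace. It contains $\mathbb R$ and, by Step 3, all $a_i$.

It also contains every $h\in V$ with $w(h)>0$. Indeed, (1) and (2) give
$$w\big(\iota E(h)-\exp(\iota h)\big)\ge(N+1)\,w(h)\qquad\text{for all }N,$$
and $w$ is real-valued on nonzero elements. These three kinds of elements span $V$, so the two maps agree on $V$.

By Step 3 and oddness, $\iota P(g)=\Psi(\iota g)$ for all $g\in\mathbb R\cup\{\pm g_1,\dots,\pm g_q\}$. Every $h\in G$ satisfies $w(h-g)>0$ for one such $g$. We already know that $\iota E(-g^2)=\exp(-(\iota g)^2)$. Hence (4) and (2) give
$$w\big(\iota P(h)-\Psi(\iota h)\big)\ge(N+1)\,w(h-g)\qquad\text{for all }N,$$
so $\iota P(h)=\Psi(\iota h)$. ∎

**Corollary 1.** *Let $A,E,P$ satisfy (1) and (2) of Proposition 1, and suppose $A=\mathcal O(A)$. Then $\Sigma$ has a real solution.*

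*Proof.* Let $(a_s)$ solve $\Sigma$ in $A$. Put
$$V=\mathbb R+\operatorname{span}_{\mathbb Q}\{a_s,a_s^2\}_s,\qquad G=\mathbb R\cup\{\pm a_s\}_s.$$
Inside the real closure of the fraction field of $A$, let $K$ consist of the elements algebraic over the field generated by $\mathbb R$ and all $a_s$, $E(a_s)$, $E(a_s^2)$, $P(a_s)$. Then $K$ contains $E(V)$ and $P(G)$. By Lemma 2 and Ax. 12, these data form a Taylor structure.

Proposition 2 gives a bounded solution of $\Sigma$ in some $H_r$. Solvability within a fixed real box is a sentence in the language of $\mathbb R_{\rm an}$, so Fact 1 gives a real solution. ∎

## 5 Unbounded arguments

Let $M$ be an elementary extension of $\mathbb R_{\rm an}$. The restrictions of the exponential to compact intervals define a function $\exp$ on $\mathcal O(M)$. Its image is the set of positive units of $\mathcal O(M)$.

**Fact 3** ([13, §4]). *Let $E:(M,+)\to(M_{>0},\cdot)$ be an increasing isomorphism. Suppose that $E=\exp$ on $[-1,1]$ and that $E(x)>x^n$ whenever $x>n^2$, for all $n\ge1$. Then $(M,E)$ is elementarily equivalent to $(\mathbb R_{\rm an},\exp)$.*

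**Definition 5.** A *partial exponential* on $M$ is a homomorphism $E:W\to M_{>0}$ on a $\mathbb Q$-subspace $W\supseteq\mathcal O(M)$ of $M$ such that $E=\exp$ on $\mathcal O(M)$ and
$$E(x)>x^n\qquad\text{for all }n\ge1\text{ and all positive unbounded }x\in W.$$

A partial exponential is strictly increasing, since $E(x)>1$ for $x>0$.

**Lemma 5.** *Let $E$ be a partial exponential on $M$. Given $y\in M$, there is a partial exponential on an elementary extension of $M$ that extends $E$ and has $y$ in its domain. Given $z\in M_{>0}$, there is likewise one that has $z$ in its image.*

*Proof.* We may assume $y\notin W$ in the first case and $z\notin E(W)$ in the second. In either case we find the other member of a pair $(y,z)$, with $z>0$, in an elementary extension $M'$. We arrange that each $x\in W$ has a sign $s_x\in\{\pm1\}$ with
$$s_x(x+y)>n,\qquad(E(x)z)^{s_x}>|x+y|^n\qquad(n\ge1).\tag{6}$$
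Given such a pair, define
$$E'(x+qy+c)=E(x)\,z^q\exp(c)\qquad(x\in W,\ q\in\mathbb Q,\ c\in\mathcal O(M')).$$
This is well defined, because $W\cap\mathcal O(M')=\mathcal O(M)$ and, by (6), $y\notin W+\mathcal O(M')$. The growth condition is unaffected by bounded summands. It holds by assumption for $q=0$, and it follows from (6), applied to $x/q$, for $q\ne0$. By the compactness theorem, it remains to satisfy finitely many of the conditions (6) in $M$.

*Given $y$.* Every $x+y$ with $x\in W$ is unbounded. Let $s_x$ be its sign. The conditions on $z$ are lower bounds $(x+y)^n/E(x)$ for $s_x=1$ and positive upper bounds $|x'+y|^{-n'}/E(x')$ for $s_{x'}=-1$. Each lower bound is less than each upper bound, since
$$(x+y)^n\,|x'+y|^{n'}\le(x-x')^{n+n'}<E(x-x').$$

*Given $z$.* Every $E(x)z$ with $x\in W$ is unbounded or infinitesimal. Choose $s_x$ so that $m_x=(E(x)z)^{s_x}$ is unbounded. The conditions say that $y$ lies in the nonempty intervals
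$$I_{x,n}=\{y:\ n<s_x(x+y)<m_x^{1/n}\}.$$
These decrease with $n$. Finitely many intervals that meet pairwise have a common point, so it suffices to show that $I_{x,n}$ meets $I_{x',n}$ when $d=x-x'>0$. Note that $s_x\ge s_{x'}$.

- Suppose $s_x=s_{x'}=1$. Then $m_x$ is unbounded and at least $E(d)$, so $m_x>(d+n+1)^n$. The point $-x'+n+1$ lies in both intervals.
- Suppose $s_x=s_{x'}=-1$. By the symmetric argument, $-x-n-1$ lies in both.
- Suppose $s_x=1$ and $s_{x'}=-1$. Then $m_xm_{x'}=E(d)$, so $d$ is unbounded and one of $m_x,m_{x'}$ exceeds $d^n$. If $m_x>d^n$, take $-x'-n-1$. Otherwise take $-x+n+1$. ∎

*Proof of Theorem 1.* Replace $V$ by the span of $\mathbb R$ and the coordinates of the given solution. Replace $K$ by the real closure of the field generated by $V$ and $E(V)$, which has finite transcendence degree over $\mathbb R$. By Lemma 2, the restriction of $E$ to $V\cap\mathcal O(K)$ gives a Taylor structure with $G=\mathbb R$.

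By Proposition 2, we may assume that $K\subseteq H_r$ and that $E=\exp$ on $V\cap\mathcal O(H_r)$. The rule $v+c\mapsto E(v)\exp(c)$ is then well defined on $V+\mathcal O(H_r)$. It is a partial exponential, because $E(v)\ge v^N/N!$ for $v>0$ and odd $N$.

Partial exponentials pass to unions of elementary chains. Apply Lemma 5 transfinitely to put all elements of $H_r$ in the domain and all its positive elements in the image. Repeat this countably many times and take the union. We obtain an elementary extension $M$ with a partial exponential that is an isomorphism $M\to M_{>0}$ and extends $E$.

The inequality in Fact 3 holds for bounded $x$ by transfer from $\mathbb R_{\rm an}$, and for unbounded $x$ by Definition 5. The given system is solvable in $M$, so by Fact 3 it is solvable in $\mathbb R$. ∎

## 6 Extensions

Throughout this section, $\Psi$ and its axioms are deleted from the language. Proposition 1 and Theorem 2 hold for this smaller language with the same proofs.

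### 6.1 Positivity certificates

Let $\Lambda$ be the set of functions $x\mapsto q\cdot x+c$ on $\mathbb R^n$, with $q\in\mathbb Q^n$ and $c\in\mathbb R$. Let $K$ be the fraction field of the ring of analytic functions generated by all $\ell$ and $e^\ell$ with $\ell\in\Lambda$. A *Taylor remainder* is a function $e^\ell-T_N(\ell)$ with $\ell\in\Lambda$ and $N$ odd.

**Corollary 2.** *Let $p$ be a real polynomial. The function $f=p(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})$ is nonnegative on $\mathbb R^n$ if and only if*
$$f=\sum_{j=1}^mh_j^2R_j,$$
*where $h_j\in K$ and each $R_j$ is a possibly empty product of Taylor remainders.*

*Proof.* Such a sum is nonnegative on the dense set where it is defined, so the condition is sufficient.

Conversely, the set $Q$ of these sums contains all squares of $K$ and is closed under addition and multiplication. If $f\notin Q$, the Artin–Schreier theorem gives an ordering of $K$ in which $Q$ is nonnegative and $f<0$. Theorem 1 applies with $V=\Lambda$ and $E(\ell)=e^\ell$. It gives a real point at which $f$ is negative. ∎

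### 6.2 A finite form of the calculus

The infinite family Ax. 11 can be traded for one auxiliary connective. Define
$$J(\nu,x)=\sum_{j\ge0}\frac{x^j}{(\rho(\nu)+1)\cdots(\rho(\nu)+j)}.$$
For $\nu>0$ this equals $\nu\int_0^1(1-s)^{\nu-1}e^{sx}\,ds$. The following identities therefore hold in $\mathbb R$:
$$\begin{gathered}J(0,x)=\exp(x),\qquad\rho(J(\nu,x))=J(\nu,x),\\(\rho(\nu)+1)\,(J(\nu,x)-1)=x\,J(\rho(\nu)+1,x).\end{gathered}\tag{7}$$

**Corollary 3.** *For networks and domain descriptions containing neither $\Psi$ nor $J$, Theorem 2 holds with Ax. 11 replaced by (7). Apart from the evaluation of constants, the axiom set is then finite.*

*Proof.* Iterating the last identity in (7) derives
$$\exp(x)-T_N(x)=\frac{x^{N+1}J(N+1,x)}{(N+1)!}.$$
The proof of Proposition 1 shows, from Ax. 1–6, that $\Pi$ contains squares and is closed under sums and products. For odd $N$, the right-hand side is thus fixed by $\rho$. Ax. 3 then gives Ax. 11. ∎

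### 6.3 Rational constants

Ax. 2 absorbs all arithmetic relations between particular values of the exponential. Schanuel's conjecture over $\mathbb R$ states that, for $\mathbb Q$-linearly independent reals $c_1,\dots,c_p$, the field $\mathbb Q(c_1,\dots,c_p,e^{c_1},\dots,e^{c_p})$ has transcendence degree at least $p$. The following is our only conditional result.

**Theorem 3.** *Assume Schanuel's conjecture over $\mathbb R$. For systems with rational coefficients, Theorem 1 holds without the assumptions that $K$ and $V$ contain $\mathbb R$ and that $E$ extends $\exp$. For networks and domain descriptions without $\Psi$ and with only rational constants, Theorem 2 holds with Ax. 2 restricted to sums and products of rationals.*

*Proof.* We first show that, for $\mathbb Q$-linearly independent reals $c_1,\dots,c_p$, the forms
$$\omega_i=d(e^{c_i})/e^{c_i}-dc_i$$
are independent in $\Omega_{F/\mathbb Q}$, where $F=\mathbb Q(c_1,\dots,c_p,e^{c_1},\dots,e^{c_p})$. The argument is of the kind used in [21], and proceeds by induction on $p$.

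Let $\Delta$ be the set of derivations of $F$ that annihilate all $\omega_i$. If $\Delta=\{0\}$, the $p$ forms span a space of dimension at least $p$, so they are independent. Otherwise, let $C$ be the field of constants of $\Delta$. It meets $\sum_i\mathbb Qc_i$ in a proper subspace. After a change of basis in $\mathrm{GL}_p(\mathbb Z)$, this subspace is spanned by $c_1,\dots,c_m$ with $m<p$. The first $m$ forms are independent by induction and vanish in $\Omega_{F/C}$. The others are independent in $\Omega_{F/C}$ by Lemma 3. This proves the claim. In characteristic zero, the independence persists in every extension of $F$.

Now let $K,V,E$ be as in the first assertion. We may assume that $V$ is finite-dimensional and that $K$ is real closed of finite transcendence degree over $\mathbb Q$. Since $E(0)^2=E(0)\ge1$, we have $E(0)=1$. Let $a\in V$ be bounded, with standard part $c\in\mathbb R$. The inequalities $E(\pm a)\ge T_N(\pm a)$ and the equation $E(a)E(-a)=1$ show that $E(a)$ is bounded with standard part $e^c$. Estimate (1) follows as in Lemma 2.

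We repeat the proof of Proposition 2 for $V\cap\mathcal O(K)$, omitting $G$ and $P$ and no longer requiring fields to contain $\mathbb R$ or embeddings to fix it. There are two changes.

- The property of standard parts just proved replaces the condition that $E$ extends $\exp$. It passes to constant coefficients in Step 1. The induction ends at an Archimedean field, where the standard part is the required embedding into $H_0$.
- In Step 2, choose the $\bar a_i$ to be a basis of $\bar V$ that extends a basis of $\bar V\cap\mathbb R$. The corresponding forms are independent in $\Omega_{M/\mathbb Q}$. Indeed, mapping a relation to $\Omega_{M/\mathbb R}$ and applying Lemma 3 removes the terms with $\bar a_i\notin\mathbb R$, and the claim above removes the others. Thus (5) can be solved with $\mathbb Q$-derivations.

The remainder of the proof is unchanged, since $T_N$ has rational coefficients. Section 5 then gives the first assertion. The second follows because Proposition 1, in the language with rational constants, gives an ordered domain containing $\mathbb Q$ in which $\Sigma$ is solvable. ∎

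## 7 Concluding remarks

Theorem 2 asserts that a finite derivation exists. It gives no bound on the length of the derivation or on the Taylor orders used. It is also not a decision procedure, since Ax. 2 refers to exact equality of real numbers. Under the hypotheses of Theorem 3, the axioms are recursive and a derivation between equivalent networks can be found by enumeration.

The exact GELU is covered only on bounded domains. Discontinuous blocks, such as top-$k$ routing, and trigonometric functions of the inputs are outside our language.

The deformation in Steps 2 and 3 of Proposition 2 uses the particular functions $\exp$ and $\Psi$ only through Lemma 4. This suggests a route for other analytic activations: determine the functional equations that make the forms $df(u)-f'(u)\,du$ dependent, and add them to Taylor's inequalities. We do not know for which activations a finite list of such equations suffices.

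## Appendix A: Validity of the axioms

Ax. 1–10 follow from the definitions. Ax. 11 follows from the Lagrange form of the remainder, since $N+1$ is even.

For Ax. 12 it suffices to show $|\Psi^{(N+1)}|\le(N+1)!$. Let $Z$ be a centered Gaussian variable of variance $2$, so that $e^{-x^2}=\mathbb E\,e^{ixZ}$. Then
$$|\Psi^{(N+1)}(x)|\le\mathbb E|Z|^N\le\big(\mathbb E Z^{2N}\big)^{1/2}=\big((2N)!/N!\big)^{1/2}\le(N+1)!.$$
The last inequality follows by induction from $2(2N+1)\le(N+2)^2$.

## Appendix B: Proof of Lemma 3

We use the following result of Ax [17], in the form given in [18, Prop. 4]. Let $C\subseteq F$ be fields of characteristic zero, let $c_1,\dots,c_m\in C$ be $\mathbb Q$-linearly independent, and let $u_l\in F^\times$ and $v\in F$. If
$$\sum_lc_l\,\frac{du_l}{u_l}=dv\quad\text{in }\Omega_{F/C},$$
then every $u_l$ is algebraic over $C$.

Put $\omega_i=db_i/b_i-da_i$. For $\partial\in\Delta$ we have
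$$L_\partial\omega_i=d(\partial b_i/b_i-\partial a_i)=0.$$
Suppose that $\sum_ik_i\omega_i=0$ is a nontrivial relation with as few nonzero coefficients as possible, one of which equals $1$. Applying $L_\partial$ gives a shorter relation, so all $k_i$ lie in $C$.

Write $k_i=\sum_ln_{il}c_l$ with integers $n_{il}$ and $\mathbb Q$-linearly independent $c_l\in C$. Put $u_l=\prod_ib_i^{n_{il}}$ and $v=\sum_ik_ia_i$. Then $\sum_lc_l\,du_l/u_l=dv$. Hence each $u_l$ is algebraic over $C$ and is annihilated by $\Delta$. It follows that
$$\partial\Big(\sum_in_{il}a_i\Big)=\frac{\partial u_l}{u_l}=0\qquad(\partial\in\Delta),$$
so $\sum_in_{il}a_i\in C$ for every $l$. Some $n_{il}$ is nonzero, which contradicts the independence of the $a_i$ modulo $C$. ∎
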